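# Estimation of integral functionals of a density and its derivatives from translated samples

Claude

*Autonomous unpublished manuscript*

We study the estimation of $\int\phi(f,f',\dots,f^{(k)})$, where $\phi$ is smooth and $f$ is a periodic density of Hölder smoothness $s>k$. The $n$ observations come in groups of size $\ell$, and each group is translated by an unknown amount. When the quadratic term of $\phi$ is nondegenerate at the uniform density, we prove that the rate $n^{-1/2}$ is attainable if and only if $\ell\gtrsim n^{(4k+1)/(4(s-k))}$. Groups of larger order allow the efficiency bound of an untranslated sample to be attained. We determine the minimax rate for $\ell\ge n^{1/(12s+2)}$. For the Fisher information of a density bounded from below, we determine it whenever $\ell$ exceeds a fixed power of $n$. For smaller groups the quadratic term need not govern the problem: if $s\ge1$, a nondegenerate cubic term imposes a slower rate, which we identify up to a logarithmic factor down to $\ell=n^{1/(24s+6)}$. We also treat, for $s>1$, densities whose first Fourier coefficient is bounded away from zero.

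*Keywords:* density derivatives; Fisher information; incidental parameters; minimax lower bounds; multi-reference alignment

## 1. Introduction

Let $\varepsilon_{ij}$ be i.i.d. random variables with density $f$ on the circle $\mathbb T=\mathbb R/\mathbb Z$, and suppose that we observe
$$X_{ij}=\theta_i+\varepsilon_{ij},\qquad 1\le i\le N,\quad 1\le j\le\ell,$$
where $\theta_1,\dots,\theta_N\in\mathbb T$ are unknown. From these $n=N\ell$ observations we wish to estimate the translation-invariant quantity
$$T(f)=\int\phi(f,f',\dots,f^{(k)}),$$
when $f$ has Hölder smoothness $s>k$. Throughout we write $t=s-k$. The model describes repeated measurements of $N$ angles with one instrument. The Fisher information $\int f'^2/f$ then gives the Cramér–Rao bound for each angle, and it has to be estimated from the same translated data.

For a single sample the theory is well established. Bickel and Ritov (1988) treated $\int(f^{(k)})^2$. Laurent (1996; 1997) constructed estimators of general functionals which are efficient for $s>2k+\frac14$. For $k\ge1$ and smaller $s$ they converge at the rate $n^{-4t/(4s+1)}$, which is optimal by Birgé and Massart (1995). For $k=0$ and $s<\frac14$ a cubic correction is used, but it does not change the rate (Kerkyacharian and Picard 1996). In all these cases a smooth functional is as hard to estimate as its quadratic part. We ask how far these conclusions extend when the origin of the observations is unknown and changes from group to group.

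The $\theta_i$ are incidental parameters in the sense of Neyman and Scott (1948). For a finite-dimensional parameter of interest, bias corrections restore efficiency when the groups grow fast enough (Li *et al.* 2003; Hahn and Newey 2004). Bigot *et al.* (2013) estimate a whole intensity from translated samples when the law of the translations is known. Closest to our lower bounds is the work on multi-reference alignment, where a signal is recovered from shifted copies in Gaussian noise (Perry *et al.* 2019; Bandeira *et al.* 2020; Romanov *et al.* 2021; Dou *et al.* 2024). It shows the role of translation-invariant moments. We know of no earlier minimax rates for $T(f)$ in the present model.

Our first estimator makes no attempt to align the groups. In each group we use Laurent's expansion around a preliminary estimator, carried to a high order so that the bias is very small, and we then average over the groups. The lower bounds use perturbations of the uniform density whose invariant moments of low order either agree or are too small to be detected.

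Let $c_j=\partial^j\phi/\partial y_k^j\,(1,0,\dots,0)$, where $y_0,\dots,y_k$ are the arguments of $\phi$. Our results for the minimax root mean square error are as follows.

(i) If $c_2\ne0$ and $\ell\ge n^{1/(12s+2)}$, the rate is
$$n^{-1/2}+(n\ell)^{-2t/(4s+1)}.$$
If $\phi$ is also quadratic in $y_k$, this holds as soon as $\ell$ exceeds a fixed power of $n$. Laurent's asymptotic variance is attained when $\ell\gg n^{(4k+1)/(4t)}$, and the rate $n^{-1/2}$ is lost when $\ell\ll n^{(4k+1)/(4t)}$.

(ii) If $s\ge1$, $c_3\ne0$ and $n^{1/(24s+6)}\le\ell\le n^{1/(12s+2)}$, the rate is $(n\ell^2)^{-3t/(6s+2)}$, up to a factor $(\log n)^2$. Here the cubic term determines the rate.

(iii) If infinitely many $c_j$ are nonzero and $\ell\approx n^\beta$, the exponents in our upper and lower bounds both tend to $t/(2s+1)$ as $\beta\to0$. This is the exponent for estimating the whole function $f^{(k)}$ from an untranslated sample.

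(iv) Suppose, in the situation of (i), that $s>1$, that $\ell\approx n^\beta$, and that the first Fourier coefficient of $f$ is bounded from below in modulus by a small constant. The groups can then be partly aligned, and the rate is
$$n^{-1/2}+n^{-4t/(4s+1)}+\min\{(\ell\log n)^{-t},\,(n\ell)^{-2t/(4s+1)}\}.$$

We do not know whether the logarithmic gap in (ii) can be closed. We also leave open the exact exponent when $\ell<n^{1/(24s+6)}$ and $\phi$ is not a polynomial of degree at most three in $y_k$.

Section 2 presents the estimator. Section 3 gives the lower bounds and the optimal rates. The proofs are in Section 4, with two lemmas proved in the Appendix.

## 2. Estimation of $T(f)$ without alignment

We write $A\lesssim B$ if $A\le CB$, where $C$ does not depend on $N$, $\ell$, $f$ or the $\theta_i$. We write $A\approx B$ if also $B\lesssim A$. All bounds are asserted for $n$ large enough.

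Put $e(x)=\exp(2\pi\mathrm ix)$, $a_\xi(g)=\int g(x)e(-\xi x)\,dx$ and $[g]=(g,g',\dots,g^{(k)})$. The symbol $\partial_\nu$ denotes differentiation of $\phi$ with respect to $y_\nu$. For $s=p+\alpha$ with $p\in\mathbb N$ and $0<\alpha\le1$, the space $C^s$ consists of the functions on $\mathbb T$ whose $p$th derivative is $\alpha$-Hölder.

**Definition 1.** $F$ denotes a set of densities which is bounded in $C^s$ and contains all densities in some $C^s$-neighbourhood of the uniform density. For $r>0$ we set $F_r=\{f\in F:|a_1(f)|\ge r\}$. The minimax risk is
$$\mathcal R(F)=\inf_{\hat T}\ \sup_{f\in F,\ \theta\in\mathbb T^N}\big(E(\hat T-T(f))^2\big)^{1/2},$$
and $\mathcal R(F_r)$ is defined in the same way.

**Assumption A1.** The function $\phi$ belongs to $C^\infty(\mathbb R^{k+1})$, and it and each of its derivatives grow at most polynomially.

An integrand which is smooth only near the closure of $\{[f](x):f\in F,\ x\in\mathbb T\}$ is reduced to this case by a cut-off. Assumption A1 is in force throughout.

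**Assumption A2.** Either $\ell\ge n^\beta$ for a fixed $\beta>0$, or $\phi$ is a polynomial and $\ell\ge\max(2,\deg\phi)$.

In the first case fix $J\ge2$ with $(J+1)\beta t\ge2s+1$. In the second let $J=\max(2,\deg\phi)$. The terms of the Taylor expansion of $T$ at $g$ are given by the multilinear forms
$$B_j(g;h_1,\dots,h_j)=\frac1{j!}\sum_{\nu_1,\dots,\nu_j=0}^k\int\partial_{\nu_1}\cdots\partial_{\nu_j}\phi([g])\prod_{i=1}^jh_i^{(\nu_i)}.$$

Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $]-2,2[$. Let $S_\lambda$ multiply the $\xi$th Fourier coefficient by $\chi(\xi/\lambda)$. Put $\Delta_1=S_1$ and $\Delta_\lambda=S_\lambda-S_{\lambda/2}$ for $\lambda\ge2$. Sums over $\lambda$ run over powers of two. Choose powers of two $M\le m$ with
$$M\approx\ell^{1/(2s+1)},\qquad m\approx n^{1/(2s)}.$$

Split one group into two halves, with empirical measures $P'$ and $P''$, and let $\hat f=S_MP'$. Split the second half into $J$ blocks of nearly equal size, with empirical measures $P_1,\dots,P_J$. Put
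$$\hat u_{i,M}=S_MP_i-\hat f,\qquad\hat u_{i,\lambda}=\Delta_\lambda P_i\quad(\lambda>M).$$
For $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_j)$ with all $\lambda_i\ge M$, let
$$V(\boldsymbol\lambda)=\frac1{\max_i\lambda_i}\prod_{i=1}^j\Big(\frac{\lambda_i}M\Big)^{2s+1}.$$
We define
$$Y=T(\hat f)+B_1(\hat f;S_mP''-\hat f)+\sum_{j=2}^J\ \sum_{V(\boldsymbol\lambda)\le N}B_j(\hat f;\hat u_{1,\lambda_1},\dots,\hat u_{j,\lambda_j}).\tag{2.1}$$
The sums are finite. Frequency truncations of this kind were used by Robins *et al.* (2008). Here a term is kept when the bound on its standard deviation, after averaging over $N$ groups, is smaller than the bound on the term itself.

We compute (2.1) again with the halves exchanged, and weight each version by the fraction of the group used for $P''$. The estimator $\hat T_n$ is the average of the results over all groups. In the polynomial case with $\ell<2J$, we take instead $M=1$ and $\hat f=1$, and use the whole group as the second half.

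For $j\ge2$ let
$$b_j=2s+1-\frac1j,\qquad\rho_j=(N\ell^j)^{-t/b_j}.$$
Thus $\rho_2=(n\ell)^{-2t/(4s+1)}$ and $\rho_3=(n\ell^2)^{-3t/(6s+2)}$.

**Theorem 1.** *Suppose that Assumption A2 holds. Let $D\in\{2,3,\dots,\infty\}$ be such that $\phi$ is a polynomial of degree at most $D$ in $y_k$, where $D=\infty$ means no restriction.*

*(i) Uniformly in $f\in F$ and $\theta$,*
$$\big(E(\hat T_n-T(f))^2\big)^{1/2}\lesssim n^{-1/2}+\sup_{2\le j\le D}\rho_j.$$

*(ii) If $\ell\,n^{-(4k+1)/(4t)}\to\infty$, then, for every $f\in F$ and whatever the translations,*
$$\sqrt n(\hat T_n-T(f))\to\mathcal N(0,C(f,\phi)),\qquad nE(\hat T_n-T(f))^2\to C(f,\phi),$$
*where $C(f,\phi)=\operatorname{var}\psi_f(\varepsilon_{11})$ and $\psi_f=\sum_{\nu=0}^k(-1)^\nu(\partial_\nu\phi([f]))^{(\nu)}$.*

**Comments**

(1) $C(f,\phi)$ is the information bound for an untranslated sample (Laurent 1997), so $\hat T_n$ is efficient. Translation invariance gives $\int\psi_ff'=0$, which means that $\psi_f$ is orthogonal to the score of each $\theta_i$. The information bound therefore gives no indication of the losses found below.

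(2) Writing $\ell=n^\beta$, a direct computation gives
$$\rho_{j+1}\le\rho_j\iff\beta\ge\frac1{j\{(j+1)(2s+1)-2\}}.\tag{2.2}$$
Hence $\rho_2$ is the largest term for $\beta\ge1/(12s+2)$, and $\rho_3$ is the largest for $1/(24s+6)\le\beta\le1/(12s+2)$. We always have $\rho_j\le n^{-t/(2s+1)}$.

## 3. Lower bounds and optimal rates

### 3.1. Main results

**Theorem 2.** *If $c_2\ne0$, then $\mathcal R(F)\gtrsim n^{-1/2}+\rho_2$, with no restriction on the relative sizes of $N$ and $\ell$.*

With Theorem 1 and (2.2), this proves statement (i) of the Introduction. In particular, when $c_2\ne0$,
$$\mathcal R(F)\lesssim n^{-1/2}\iff\ell\gtrsim n^{(4k+1)/(4(s-k))}.$$
For $\ell=n$ this is the classical condition $s\ge2k+\frac14$.

The next theorem shows that terms of higher order limit every estimator.

**Theorem 3.**

*(i) If $s\ge1$, $c_3\ne0$ and $\ell\le n^{1/(12s+2)}$, then $\mathcal R(F)\gtrsim\rho_3/(\log n)^2$.*

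*(ii) Let $j\ge3$ be fixed. If $c_j\ne0$ and $\ell\le N$, then*
$$\mathcal R(F)\gtrsim(N\ell^j)^{-(jt+1)/(j(2s+1)+1)}.$$

**Comments**

(1) Part (i) and Theorem 1 give statement (ii) of the Introduction. They also apply to groups of fixed size $\ell\ge3$. For $s\ge1$, the rate for $\int(f^{(k)})^2$ is then $n^{-t/(2s+1/2)}$, while that for $\int(f^{(k)})^3$ is $n^{-t/(2s+2/3)}$ up to a logarithmic factor. The cubic functional is harder by a power of $n$.

(2) Statement (iii) follows from part (ii) on letting $\beta\to0$ and then $j\to\infty$. It applies to the entropy of a density bounded from below, and to the length $\int(1+f'^2)^{1/2}$.

These lower bounds use densities close to the uniform one, which have no visible origin. On $F_r$ each translation can be estimated to within $\ell^{-1/2}$. The following theorem measures what is gained.

**Theorem 4.** *Let $s>1$, $c_2\ne0$ and $\ell\approx n^\beta$ with $0<\beta\le1$. Suppose that $\beta\ge1/(12s+2)$ or that $\phi$ is quadratic in $y_k$. For every sufficiently small fixed $r>0$,*
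$$\mathcal R(F_r)\approx n^{-1/2}+n^{-4t/(4s+1)}+\min\{(\ell\log n)^{-t},\rho_2\}.$$

The frequency $(\ell\log n)^{1/2}$ appears for the same reason as in Gaussian deconvolution (Fan 1991), with the alignment error acting as the noise. We make no claim about the asymptotic variance on $F_r$ outside the range of Theorem 1(ii).

### 3.2. The Fisher information

Let $s>1$ and suppose that the densities in $F$ are bounded from below by a positive constant. Modifying $1/y_0$ near zero and for negative $y_0$, we may take $\phi=y_1^2/y_0$, so that $c_2=2$ and $D=2$. For $\ell\approx n^\beta$ and every $0<\beta\le1$,
$$\mathcal R(F)\approx n^{-1/2}+(n\ell)^{-2(s-1)/(4s+1)},$$
whereas, for small $r$,
$$\mathcal R(F_r)\approx n^{-1/2}+\begin{cases}n^{-4(s-1)/(4s+1)}&\text{if }\beta\ge4/(4s+1),\\(\ell\log n)^{-(s-1)}&\text{if }2/(4s-1)\le\beta<4/(4s+1),\\(n\ell)^{-2(s-1)/(4s+1)}&\text{if }\beta<2/(4s-1).\end{cases}$$
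For example, when $s=4$, the rate $n^{-1/2}$ is attainable on $F$ exactly when $\beta\ge5/12$, and on $F_r$ exactly when $\beta\ge1/6$.

## 4. Proofs

For a random variable $Z$ we write $\|Z\|_{(q)}=(E|Z|^q)^{1/q}$. We use two standard facts. The kernel of $g\mapsto(S_\lambda g)^{(\nu)}$ has $L^q$-norm $O(\lambda^{\nu+1-1/q})$, and
$$\|g-S_\lambda g\|_\infty+\|\Delta_\lambda g\|_\infty\lesssim\lambda^{-\sigma}\|g\|_{C^\sigma}.$$
The functions $w_\nu=\partial_\nu\phi([f])$ are bounded in $C^t$, uniformly over $F$. Subtracting $S_{\lambda/2}w_\nu$, we obtain
$$\Big|\int w_\nu g\Big|\lesssim\lambda^{-t}\|g\|_\infty\quad\text{if }a_\xi(g)=0\text{ for }|\xi|<\lambda.\tag{4.1}$$

### 4.1. Proof of Theorem 1

The statistic $Y$ is unchanged when its group is translated, so we may take $\theta_i=0$. Put $u_M=S_Mf-\hat f$ and $u_\lambda=\Delta_\lambda f$ for $\lambda>M$. Then $f-\hat f=\sum_{\lambda\ge M}u_\lambda$, with uniform convergence of the derivatives up to order $k$.

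Since $M^{2s+1}\approx\ell$, Rosenthal's (1970) inequality gives
$$\sup_x\|u_\lambda^{(\nu)}(x)\|_{(q)}\lesssim\lambda^{\nu-s}\qquad(\nu\le k,\ \lambda\ge M,\ q<\infty).\tag{4.2}$$
In particular $\|[\hat f-f](x)\|_{(q)}\lesssim M^{-t}$, and each derivative of $\phi$ at $[\hat f](x)$ has bounded moments. Taylor's formula reads
$$T(f)=T(\hat f)+B_1(\hat f;f-\hat f)+\sum_{j=2}^J\sum_{\boldsymbol\lambda}B_j(\hat f;u_{\lambda_1},\dots,u_{\lambda_j})+\Gamma.$$
Here $\Gamma=0$ in the polynomial case, and otherwise $\|\Gamma\|_{(2)}\lesssim M^{-(J+1)t}\lesssim1/n$.

*The linear term.* Write $\partial_\nu\phi([\hat f])=w_\nu+v_\nu$, so that $\|v_\nu(x)\|_{(2)}\lesssim M^{-t}$. Set $\psi_{f,m}=\sum_\nu(-1)^\nu(S_mw_\nu)^{(\nu)}$. The error in the linear term of (2.1) is
$$\int\psi_{f,m}\,d(P''-f)+\sum_\nu\int v_\nu\,(S_mP''-S_mf)^{(\nu)}+\sum_\nu\int(w_\nu+v_\nu)(S_mf-f)^{(\nu)}.$$
By (4.1), the last sum has $L^2$-norm $O((Mm)^{-t})$. The middle sum is centred, with variance $O(m^{2k}M^{-2t}/\ell)$. Since $\sqrt n\approx m^s$, its average over the groups also has norm $O((Mm)^{-t})$. Finally $(Mm)^{-t}\lesssim\rho_2$, because $\ell\le n$ implies
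$$\ell^{1/(2s+1)}n^{1/(2s)}\ge(n\ell)^{2/(4s+1)}.$$

*The terms of order $j\ge2$.* Let $\sigma(\boldsymbol\lambda)$ be the maximum of $\prod_i\lambda_i^{\nu_i-s}$ over the indices for which $\partial_{\nu_1}\cdots\partial_{\nu_j}\phi\not\equiv0$, with $\sigma(\boldsymbol\lambda)=0$ if there are none. By (4.2) and Hölder's inequality, a term omitted from (2.1) has norm $O(\sigma(\boldsymbol\lambda))$.

For a term which is kept, put $\zeta_i=\hat u_{i,\lambda_i}-u_{\lambda_i}$. These functions are centred, mutually independent and independent of $\hat f$. Since $f$ is bounded,
$$E\,\zeta_i^{(\nu)}(x)^2\lesssim\frac{\lambda_i^{2\nu+1}}\ell,\qquad E\Big(\int\zeta_i^{(\nu)}H\Big)^2\lesssim\frac{\lambda_i^{2\nu}}\ell\|H\|_2^2\tag{4.3}$$
for deterministic $H$. The estimation error is a sum, over nonempty $I\subset\{1,\dots,j\}$, of the terms having $\zeta_i$ in the positions $i\in I$ and $u_{\lambda_i}$ elsewhere.

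Apply the second bound of (4.3), conditionally, to an index of largest frequency in $I$. Apply the first bound and (4.2) to the other factors. The second moment of the term is then at most a constant times
$$\frac{\sigma(\boldsymbol\lambda)^2}{\max_{i\in I}\lambda_i}\prod_{i\in I}\Big(\frac{\lambda_i}M\Big)^{2s+1}\le\sigma(\boldsymbol\lambda)^2V(\boldsymbol\lambda).$$
If the largest frequency $\lambda_*$ does not occur in $I$, this inequality follows from $M^{-1}\le\lambda_*^{-1}(\lambda_*/M)^{2s+1}$.

These errors are centred and independent across groups. After averaging, the total error of order $j$ therefore has norm at most a constant times
$$E_j=\sum_{\boldsymbol\lambda}\sigma(\boldsymbol\lambda)\min\{1,(V(\boldsymbol\lambda)/N)^{1/2}\}.$$

**Lemma 1.** *For fixed $j\ge2$, uniformly in real $N'>0$,*
$$\sum_{\lambda_1,\dots,\lambda_j\ge M}\Big(\prod_i\lambda_i^{-t}\Big)\min\{1,(V(\boldsymbol\lambda)/N')^{1/2}\}\lesssim(N'\ell^j)^{-t/b_j}.$$

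Thus $E_j\lesssim\rho_j$. Now suppose that $j>D$, and order the frequencies so that $\lambda_1\ge\dots\ge\lambda_j$. At most $D$ of the $\nu_i$ can equal $k$. With $Z=\prod_{i>D}(\lambda_i/M)$, we get
$$\sigma(\boldsymbol\lambda)\le Z^{-t-1}\prod_{i\le D}\lambda_i^{-t},\qquad V(\boldsymbol\lambda)=Z^{2s+1}V(\lambda_1,\dots,\lambda_D).$$
By Lemma 1 with $N'=NZ^{-2s-1}$, the sum over $\lambda_1,\dots,\lambda_D$ is $O(\rho_DZ^{-1+t/(Db_D)})$. The exponent of $Z$ is negative, so summation over the remaining frequencies gives $E_j\lesssim\rho_D$.

*Conclusion.* By the choice of weights for the two halves, we have proved
$$\Big\|\hat T_n-T(f)-\frac1n\sum_{i,j}\Big(\psi_{f,m}(\varepsilon_{ij})-\int\psi_{f,m}f\Big)\Big\|_{(2)}\lesssim\frac1n+\sup_{2\le j\le D}\rho_j.\tag{4.4}$$
Moreover $\|\psi_{f,m}\|_\infty\lesssim\sum_{\lambda\le m}\lambda^{k-t}$. If $t>k$, this is bounded and $\psi_{f,m}\to\psi_f$ uniformly. If $t\le k$, then
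$$n^{-1/2}\|\psi_{f,m}\|_\infty\lesssim n^{-t/s}\log n\lesssim n^{-4t/(4s+1)}\le\rho_2.$$
This proves (i).

The hypothesis of (ii) implies $t>k+\frac14$, $\rho_2=o(n^{-1/2})$ and $\ell\ge n^{1/(4s)}$. By (2.2), the right-hand side of (4.4) is $o(n^{-1/2})$. Assertion (ii) follows from the central limit theorem. ∎

### 4.2. Proof of Theorem 2

All our lower bounds use Le Cam's method. Suppose that two priors on $(f,\theta)$ give values of $T$ which lie in two half-lines at distance $d$, and that the two laws of the data are within $\frac12$ in total variation. Then the minimax risk is at least a constant times $d$. A $\chi^2$-divergence of at most $1$ suffices.

We also use the following form of the Hanson–Wright inequality (Rudelson and Vershynin 2013). If $\eta$ is a vector of independent symmetric signs and $\|Q\|_{\rm op}$ is smaller than an absolute constant, then
$$E\exp(\eta^\top Q\eta)\le\exp(\operatorname{tr}Q+C\|Q\|_{\rm HS}^2).\tag{4.5}$$

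*The prior.* Let $\omega\ge0$ be smooth and even, supported in $1\le|u|\le4$ and equal to $1$ on $2\le|u|\le3$. For a large integer $m$, to be chosen, put $h(x)=m^{-1}\sum_\xi\omega(\xi/m)e(\xi x)$. By Poisson summation,
$$|h^{(\nu)}(x)|\lesssim m^\nu(1+m|x|)^{-2}\qquad(|x|\le\tfrac12).\tag{4.6}$$
With independent symmetric signs $\eta_v$ and a small constant $\delta>0$, let
$$g(x)=A\sum_{v=1}^m\eta_vh(x-v/m),\qquad A=\delta m^{-s}.\tag{4.7}$$
Then $\|g^{(\nu)}\|_\infty\lesssim Am^\nu$ and $\|g\|_{C^s}\lesssim\delta$. The discrete Parseval identity, applied to the frequencies $2m\le\xi<3m$, gives $\|g^{(k)}\|_2^2\gtrsim A^2m^{2k}$. By (4.6) and Hoeffding's lemma,
$$\int gH\ \text{ is sub-Gaussian with variance factor }O(A^2\|H\|_\infty^2/m).\tag{4.8}$$

Let $f_0(x)=1+2r\cos2\pi x$. We take $r=0$ here and $r>0$ small in Section 4.4. For small $r$ and $\delta$, the function $f_0(1+g)$ is a density in $F$ with first Fourier coefficient $r$.

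In the expansion of $T$ at $f_0$, the linear term decreases faster than any power of $m$, because $f_0$ is smooth and $g$ has no frequency below $m$. Hence
$$T(f_0(1+g))-T(f_0)=\frac12\int\partial_k^2\phi([f_0])f_0^2(g^{(k)})^2+O(m^{-2t-1}+m^{-3t}).\tag{4.9}$$
For small $r$ this has the sign of $c_2$ and is of order $m^{-2t}$.

In particular, for one fixed $g$, the smooth function $u\mapsto T(f_0(1+ug))$ has a nonzero derivative somewhere in $]0,1[$. Two values of $u$ at distance a small multiple of $n^{-1/2}$, with all $\theta_i=0$, give the lower bound $n^{-1/2}$.

*The divergence.* Now take $f_0=1$, $m=\lceil(N\ell^2)^{1/(4s+1)}\rceil$, and independent uniform translations. With $\kappa=\ell A^2$ we have $N\kappa^2/m\le\delta^4$. For an independent copy $\tilde g$ of $g$, put
$$R(\theta)=\int g(x)\tilde g(x+\theta)\,dx.$$
The divergence from the uniform law satisfies
$$1+\chi^2=E\Big(\int(1+R(\theta))^\ell\,d\theta\Big)^N.$$

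Suppose first that $\kappa\le1$. Then $\ell\|R\|_\infty\lesssim1$ and $\int R=0$, so the inner integral is at most $1+C\ell^2\int R^2$. Jensen's inequality and (4.8) give
$$1+\chi^2\le\int E\exp(CN\ell^2R(\theta)^2)\,d\theta\le1+O(\delta^4).$$

Suppose next that $\kappa>1$. With independent uniform $\theta_i$,
$$1+\chi^2\le E\exp\Big(\ell\sum_{i=1}^NR(\theta_i)\Big).$$
Given the $\theta_i$, the exponent is a bilinear form $\eta^\top Q\tilde\eta$. The matrix $Q$ is circulant, with eigenvalues
$$\frac\kappa m\sum_{\xi\equiv v\ ({\rm mod}\ m)}\omega(\xi/m)^2Z_\xi,\qquad Z_\xi=\sum_{i=1}^Ne(\xi\theta_i).$$
Therefore
$$\|Q\|_{\rm op}\lesssim\frac{N\kappa}m\le\delta^4,\qquad\|Q\|_{\rm HS}^2\lesssim\frac{\delta^4}m\sum_{m\le|\xi|\le4m}\frac{|Z_\xi|^2}N.$$
Apply (4.5) to the vector $(\eta,\tilde\eta)$, and then Jensen's inequality to the average over $\xi$. Since $Z_\xi/\sqrt N$ is sub-Gaussian, we again obtain $\chi^2=O(\delta^4)$.

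For small $\delta$, (4.9) now gives $\mathcal R(F)\gtrsim m^{-2t}\approx\rho_2$. ∎

### 4.3. Proof of Theorem 3

We keep uniform translations. If $f=1+g$, one group has density
$$p_g=\sum_{i=0}^\ell U_i(g),\qquad U_i(g)=\sum_{|I|=i}\int\prod_{v\in I}g(x_v-\theta)\,d\theta.$$
Here $U_0=1$ and $U_1=0$. Since $\int g=0$, terms of different orders are orthogonal in $L^2(\mathbb T^\ell)$. With $R$ as above,
$$\int U_i(g)U_i(\tilde g)=\binom\ell i\int R^i.\tag{4.10}$$

**Proof of (i).** In this range the moduli of the Fourier coefficients cannot be hidden from the statistician. We keep them fixed and hide the value of $T$ in the signs. The second-moment computation resembles that for a rank-one signal below its detection threshold (see Perry *et al.* 2018).

*The prior.* Let $m$ be the least power of two with $m^{6s+2}\ge N\ell^3$. The hypothesis on $\ell$ gives $m\ge\ell^2$. Put
$$L=\log m\approx\log n,\qquad A=\delta m^{-s}L^{-1/2},\qquad H=2\sqrt{mL}.$$
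For a finite sequence $x$ indexed from $0$, write $P_x(u)=m^{-1/2}\sum_vx_ve(vu)$. Fix a Rudin–Shapiro sequence $y\in\{\pm1\}^m$, so that $\|P_y\|_\infty\le\sqrt2$ (Rudin 1959). Let $K_y$ be the $(2m-1)\times m$ matrix of convolution with $y$. Then $\|K_y\|_{\rm op}\le\sqrt{2m}$.

Choose $x$ uniformly in $\{\pm1\}^m$. By Hoeffding's inequality, the set $G=\{x:\|K_yx\|_\infty\le H\}$ has probability at least $1-4/m$. Put $\mu=K_yx/H$ on $G$ and $\mu=0$ elsewhere. Given $x$, choose $z\in\{\pm1\}^{2m-1}$ with independent coordinates and mean $\mu$. Define
$$g(u)=2A\operatorname{Re}\{e(4mu)P_x(u)+e(12mu)P_y(u)+\mathrm i^ke(16mu)P_z(u)\}.$$

By the Salem–Zygmund bound for polynomials with independent, centred and bounded coefficients (Kahane 1985), $\|P_x\|_\infty+\|P_{z-\mu}\|_\infty\lesssim\sqrt L$ with probability tending to one. On $G$ we also have $P_\mu=\sqrt mP_xP_y/H$. Bernstein's inequality for trigonometric polynomials then gives
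$$\|g^{(\nu)}\|_\infty\lesssim\delta m^{\nu-s},\tag{4.11}$$
so that $1\pm g\in F$ for small $\delta$.

*The separation.* The positive frequencies of $g$ lie in $[4m,5m[$, $[12m,13m[$ and $[16m,18m[$. Two of them can add up to a third only if they come from the first and second bands. Hence
$$\int(g^{(k)})^3=12(2\pi m)^{3k}A^3m^{-3/2}\,z^\top K'x,$$
where $K'$ is obtained from $K_y$ by multiplying the entry $(v+v',v)$ by
$$\{(4+v/m)(12+v'/m)(16+(v+v')/m)\}^k\approx1.$$
On $G$,
$$z^\top K'x=H^{-1}x^\top K_y^\top K'x+(z-\mu)^\top K'x.$$
The quadratic form $x^\top K_y^\top K'x$ has mean of order $m^2$. Its standard deviation is $O(\|K_y\|_{\rm op}\|K'\|_{\rm HS})=O(m^{3/2})$. The last term has second moment $O(m^2)$. Thus, with probability tending to one,
$$\int(g^{(k)})^3\gtrsim m^{-3t}L^{-2}.\tag{4.12}$$

Our prior is the law of $g$ conditioned on $G$, (4.11) and (4.12). The linear term of $T$ at the uniform density vanishes. Under this prior,
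$$T(1+g)-T(1-g)=\frac{c_3}3\int(g^{(k)})^3+O(m^{-3t-1}+m^{-4t}).$$
More precisely, each of $T(1\pm g)$ equals $T_0\pm\frac{c_3}6\int(g^{(k)})^3$ up to the same error. The constant $T_0$ does not depend on $g$, since the quadratic Taylor term depends only on the moduli $|a_\xi(g)|$. The two priors $1+g$ and $1-g$ are therefore separated by a multiple of $m^{-3t}L^{-2}\approx\rho_3L^{-2}$.

*The divergence.* The function $p_*=1+U_2(g)$ also depends only on the moduli, so it is the same for all $\pm g$. Since $s\ge1$ and $\ell^2\le m$,
$$\|p_*-1\|_\infty\lesssim\ell^2A^2\le1/m.$$
In particular $p_*$ is a density. We show that both mixtures are close to $p_*^{\otimes N}$. The computation is the same for the two signs.

Put $\kappa=\ell A^2$, so that $\kappa\le1/m$ and $N\kappa^3\le m^2L^{-3}$. For any two realizations $g,\tilde g$ we have $\|R\|_\infty\lesssim A^2$ and $\|R\|_2^2\lesssim A^4/m$. By (4.10), $\|p_g-p_*\|_2^2\lesssim\kappa^3/m$, and the orders $i\ge4$ contribute $O(\kappa^4/m)$ to inner products. Consequently
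$$\int\frac{p_gp_{\tilde g}}{p_*}=1+\int\frac{(p_g-p_*)(p_{\tilde g}-p_*)}{p_*}=1+\binom\ell3\int R^3+O(\kappa^3/m^2).$$
The remainder is $o(1/N)$.

Let $K_1$ be the matrix of convolution with $(1,\dots,1)\in\mathbb R^m$, so that $\|K_1\|_{\rm HS}=m$. Put $W=K_1\operatorname{diag}(x)\tilde x$. Counting frequencies as before, and using $y_v^2=1$, we find
$$N\binom\ell3\int R^3=\tau\sum_vW_vz_v\tilde z_v,\qquad0\le\tau\lesssim\frac1{mL^3}.$$
Removing the conditioning costs a factor $1+o(1)$. We integrate out $z$ and $\tilde z$ by Hoeffding's lemma, and obtain
$$1+\chi^2\le(1+o(1))\,E\Big[\mathbf 1_G(x)\exp\Big(\frac\tau HW^\top\operatorname{diag}(\mu)K_y\tilde x+\frac{\tau^2}2|W|^2\Big)\Big].$$
Here we substituted $\tilde\mu=K_y\tilde x/H$ before dropping the indicator of $\tilde x\in G$.

For fixed $x\in G$ the exponent is a quadratic form $\tilde x^\top Q\tilde x$. Since $|\mu_v|\le1$,
$$\|Q\|_{\rm HS}\le\frac{\tau m\sqrt{2m}}H+\frac{\tau^2m^2}2=o(1),$$
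$$\operatorname{tr}Q=\frac\tau H\mu^\top K_yx+\frac{\tau^2m^2}2=\tau|\mu|^2+\frac{\tau^2m^2}2=o(1).$$
By (4.5), $\chi^2\to0$. The two mixtures are at total variation distance $o(1)$, which proves (i).

**Proof of (ii).** We localize the device of Bandeira *et al.* (2020), in which the relative phase of two frequencies is absent from the invariant moments of low order. Let
$$m=\lceil(N\ell^j)^{1/(j(2s+1)+1)}\rceil,\qquad K=2jm,\qquad A=\delta m^{-s}.$$
The function $h_0(x)=m^{-1}\sum_\xi\chi(\xi/m)e(\xi x)$ satisfies (4.6). Put
$$g_\gamma(x)=2Ah_0(x)\{\cos2\pi Kx+\cos(2\pi(j-1)Kx+\gamma)\}.$$
Then $1+g_\gamma\in F$ for small $\delta$.

Each frequency of $g_\gamma$ has the form $wK+\xi$, with $w\in\{\pm1,\pm(j-1)\}$ and $|\xi|<2m$. A sum of at most $j$ such frequencies can vanish only if the $w$ sum to zero. The corresponding product of coefficients depends on $\gamma$ only if $j-1$ and $-(j-1)$ occur unequally often. This requires exactly $j$ factors, one with $w=\pm(j-1)$ and the others with $w=\mp1$.

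It follows that $U_i(g_\gamma)$ and the Taylor terms of $T(1+g_\gamma)$ of order $i<j$ do not depend on $\gamma$. It also follows that
$$\int(g_\gamma^{(k)})^j=\text{constant}+\operatorname{Re}(Ze^{\mathrm i\gamma}).$$
All the terms making up $Z$ have the same argument, and at least a constant times $m^{j-1}$ of them have modulus of order $(Am^{k-1})^j$. Thus $|Z|\gtrsim m^{-jt-1}$.

By (4.6), the other Taylor terms of order $j$ are $O(m^{-jt-2})$, and the remainder is $O(m^{-(j+1)t-1})$. Two phases $\gamma,\gamma'$ therefore separate $T$ by a multiple of $m^{-jt-1}$.

Put $\kappa=\ell A^2/m$. Since $\ell\le N$, we have $m^{2s+1}\ge\ell$, and hence $\kappa\le\delta^2$. By Jensen's inequality,
$$p_{g_\gamma}\ge\exp\Big(\ell\int\log(1+g_\gamma)\Big)\ge e^{-C\kappa}.$$
The autocorrelation $R$ of $g_\gamma$ satisfies $\|R\|_\infty\lesssim A^2/m$ and $\|R\|_2^2\lesssim A^4/m^3$. By (4.10), the divergence between $p_{g_\gamma}$ and $p_{g_{\gamma'}}$ is $O(\kappa^j/m)=O(\delta^{2j}/N)$. For small $\delta$ the divergence for $N$ groups is at most $1$. ∎

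### 4.4. Proof of Theorem 4

**The lower bound.** We use $f_0=1+2r\cos2\pi x$ and the prior $f_0(1+g)$, with $g$ given by (4.7). The bound $n^{-1/2}$ was proved in Section 4.2. With all $\theta_i=0$ and $m=\lceil n^{2/(4s+1)}\rceil$, (4.8) gives
$$1+\chi^2=E\Big(1+\int f_0g\tilde g\Big)^n\le e^{C\delta^4}.$$
By (4.9) we recover the classical bound $n^{-4t/(4s+1)}$.

It remains to bound the divergence when
$$m=\big\lceil\max\{(N\ell^2)^{1/(4s+1)},(\ell\log n)^{1/2}\}\big\rceil.$$
Note that $\ell A^2\le1$ and $N\ell^2A^4/m\le\delta^4$. Take the $\theta_i$ independent with law $\mathcal N(0,1/\ell)$, reduced modulo one. Let $p_g$ now denote the density of one group under $f_0(1+g)$, and let $p_*=f_0^{\otimes\ell}$. Since
$$E\log f_0(x-\theta)\ge\log f_0(x)-C/\ell,$$
Jensen's inequality gives $p_*\le C_0p_0$ for a constant $C_0$.

Put $K(g,\tilde g)=\int(p_g-p_0)(p_{\tilde g}-p_0)/p_*$. The orthogonal expansion of the likelihood ratio over subsets of groups gives
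$$1+\chi^2=\sum_{i=0}^N\binom Ni\int\frac{\{E(p_g-p_0)^{\otimes i}\}^2}{p_0^{\otimes i}}\le\sum_{i=0}^N\binom NiC_0^iEK^i\le Ee^{C_0N|K|}.\tag{4.13}$$

For independent $\theta,\theta'$ with law $\mathcal N(0,1/\ell)$, set
$$\alpha=\int\frac{f_0(x-\theta)f_0(x-\theta')}{f_0(x)}\,dx,\qquad R=\int\frac{(f_0g)(x-\theta)(f_0\tilde g)(x-\theta')}{f_0(x)}\,dx.$$
Let $b$ and $\tilde b$ be the corresponding integrals containing only $g$ and only $\tilde g$. They decrease faster than any power of $m$, uniformly in $\theta,\theta'$, and so are $O(n^{-3})$. We have
$$K=E_{\theta,\theta'}\{(\alpha+b+\tilde b+R)^\ell-(\alpha+b)^\ell-(\alpha+\tilde b)^\ell+\alpha^\ell\}.$$
Also
$$\alpha-1=\int\frac{(f_0(x-\theta)-f_0(x))(f_0(x-\theta')-f_0(x))}{f_0(x)}\,dx.$$
For small $r$ this gives $|\alpha-1|\le|\theta\theta'|/8$, even for complex $\theta$ with $|\operatorname{Im}\theta|\le1$. The weight $\Omega=\exp(\ell|\theta\theta'|/8)$ has bounded expectation, and $\ell|R|\lesssim1$. Therefore
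$$K=\ell E_{\theta,\theta'}(\alpha^{\ell-1}R)+O\big(\ell^2E_{\theta,\theta'}(\Omega R^2)\big)+O(\ell n^{-3}).$$

In the first term expand $g(x-\theta)$ in its Fourier series. For the frequency $\xi$, move the line of integration in $\theta$ to $u-\mathrm i\,y\operatorname{sign}\xi$, where $u\in\mathbb R$ and $y=(\log n/\ell)^{1/2}\le1$. On this line $|e(-\xi\theta)|\le e^{-2\pi my}\le n^{-2\pi}$. The modulus of the Gaussian density increases by the factor $n^{1/2}$, and
$$|\alpha|^{\ell-1}\le n^{1/16}\exp\{\ell(u^2+2\theta'^2)/16\}.$$
Since $\sum_\xi|a_\xi(g)|\lesssim A\sqrt m\lesssim1$, the first term is $O(\ell n^{-3})$. Thus
$$N|K|\lesssim n^{-2}+N\ell^2E_{\theta,\theta'}(\Omega R^2).$$

Insert this in (4.13), and apply Jensen's inequality for the probability measure with density proportional to $\Omega$. Given $\tilde g,\theta,\theta'$, the variable $R$ is sub-Gaussian with variance factor $O(A^4/m)$, by (4.8). Hence $\chi^2=O(\delta^4)+o(1)$, and (4.9) completes the lower bound.

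**The upper bound.** Theorem 1 gives $n^{-1/2}+\rho_2$, which suffices if $\beta=1$. Let $\beta<1$. It is enough to construct an estimator with risk $O(n^{-1/2}+m^{-2t})$, where $m$ is a power of two within a factor two of
$$n^{2/(4s+1)}\quad\text{if }\beta\ge\frac4{4s+1},\qquad c(\ell\log n)^{1/2}\quad\text{otherwise}.$$
The small constant $c$ is chosen below. Translating $f$, we may suppose that $a=a_1(f)$ is real, with $r\le a\le1$.

For one group and $1\le\xi\le2m$, let $Z_\xi$ be the mean of $e(-\xi X)$ over the first half. Take $\xi$ disjoint blocks of size $\lfloor\ell/(2\xi)\rfloor$ from the second half, and let $W_\xi$ be the product of the block means of $e(X)$. Use complex conjugates for negative $\xi$, and set $Z_0=W_0=1$. The product $Z_\xi W_\xi$ is translation invariant, with expectation $a_\xi(f)a^{|\xi|}$.

Form four disjoint families of $\lfloor N/4\rfloor$ groups, numbered from $0$ to $3$. Let $\hat a^2$ be the average of $\operatorname{Re}(Z_1W_1)$ over family $0$, truncated to $[r^2,1]$, and put $\tau=\log(a/\hat a)$. Then $\|\tau\|_{(q)}\lesssim n^{-1/2}$ for all $q$. As $m\lesssim n^{2/5}$, the event $|\tau|\le1/m$ has probability $1-O(1/n)$. We truncate the final estimator to a bounded interval containing $T(F)$, and may therefore work on this event.

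For $i=1,2,3$, let $G_i$ have Fourier coefficients equal to $\chi(\xi/m)\hat a^{-|\xi|}$ times the average of $Z_\xi W_\xi$ over family $i$. Given family $0$, the $G_i$ are independent with common mean $G$, where
$$a_\xi(G)=\chi(\xi/m)e^{\tau|\xi|}a_\xi(f).$$
Put $\zeta_i=G_i-G$.

**Lemma 2.** *Suppose that $4m\le\ell$ and $|\tau|\le1/m$. Conditionally on family $0$, for $q\ge2$ and real $H\in L^2$,*
$$\Big\|\int\zeta_iH\Big\|_{(q)}^2\lesssim\frac1n\sum_{|\xi|\le2m}|a_\xi(H)|^2e^{C_q\xi^2/\ell},$$
*with constants independent of $m$.*

Fix $q$ large enough for the applications of Hölder's inequality below. Choose $c$ so small that
$$n^{-1}e^{4C_qm^2/\ell}\lesssim m^{-2s-1/2}.\tag{4.14}$$
This is possible when $\beta<4/(4s+1)$. In the other case (4.14) holds because $m^2\lesssim\ell$.

Let $M=m^{(4s+1)/(4s+2)}$. For $\nu\le k$, Lemma 2 gives
$$\Big\|\int\zeta_i^{(\nu)}H\Big\|_{(q)}\lesssim m^{-t-1/4}\|H\|_2,\quad\|\zeta_i^{(\nu)}(x)\|_{(q)}\lesssim m^{-t+1/4},\quad\|(S_M\zeta_i)^{(\nu)}(x)\|_{(q)}\lesssim M^{-t}.\tag{4.15}$$

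We next compare $G$ with $f$. On a dyadic block $\lambda\le2m$, the multiplier $e^{\tau|\xi|}-1$ acts as convolution with a kernel of $L^1$-norm $O(|\tau|\lambda)$. Hence
$$\|[G-f]\|_\infty\lesssim m^{-t}+|\tau|\sum_{\lambda\le2m}\lambda^{1-t}.$$
Since $n^{-1/2}\lesssim m^{-s-1/4}$ and $s>1$, all $L^q$-norms of this quantity are $O(m^{-t})$. A first-order expansion and (4.1), applied to each block, then give
$$\|T(G)-T(f)\|_{(2)}\lesssim m^{-2t}+n^{-1/2}\sum_{\lambda\le2m}\lambda^{1-2t}\lesssim m^{-2t}+n^{-1/2}.$$

We estimate $T(G)$ by a second-order expansion, as in Laurent (1997). Put $\hat f=S_MG_1$, so that $\|[\hat f-f](x)\|_{(q)}\lesssim M^{-t}$, and let
$$\tilde T=T(\hat f)+B_1(\hat f;G_2-\hat f)+B_2(\hat f;G_2-\hat f,G_3-\hat f).$$
Up to a Taylor remainder of norm $O(M^{-3t})=O(m^{-2t})$, the difference $\tilde T-T(G)$ equals
$$B_1(f;\zeta_2)+\{B_1(\hat f;\zeta_2)-B_1(f;\zeta_2)\}+B_2(\hat f;\zeta_2+\zeta_3,G-\hat f)+B_2(\hat f;\zeta_2,\zeta_3).$$
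By (4.15) and conditional independence, the last term has norm $O(m^{-2t})$. The two middle terms have norm $O(m^{-t-1/4}M^{-t})$. This is $O(m^{-2t})$ because $t/(4s+2)<\frac14$.

For the first term, apply Lemma 2 to the functions $(\Delta_\lambda w_\nu)^{(\nu)}$, $\lambda\le2m$, whose norms are $O(\lambda^{k-t})$. The blocks with $\lambda\le\sqrt\ell$ contribute $O(n^{-1/2}(1+m^{k-t+1/4}))$. The others satisfy $\lambda\gtrsim m/\sqrt{\log n}$, so by (4.14) they contribute $O(m^{-s-1/4}m^{k-t+1/4})$. Both bounds are $O(n^{-1/2}+m^{-2t})$. ∎

## Appendix

### Proof of Lemma 1

Write $\max_i\lambda_i=Mx$ and $\lambda_i=Mx2^{-d_i}$ with integers $d_i\ge0$. Put $d=\sum d_i$ and $b=b_j$. Then
$$\prod_i\lambda_i^{-t}=M^{-jt}x^{-jt}2^{dt},\qquad\frac{V(\boldsymbol\lambda)}{N'}=\Big(\frac x{x_0}\Big)^{jb},\qquad x_0^{jb}=N'M2^{d(2s+1)}.$$
Since $b>2t$, the sum of $x^{-jt}\min\{1,(x/x_0)^{jb/2}\}$ over $x\in2^{\mathbb Z}$ is $O(x_0^{-jt})$. For fixed $(d_i)$ we therefore obtain at most a constant times
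$$(N'M^{jb+1})^{-t/b}\,2^{-dt/(jb)}.$$
This is summable over $(d_i)$, and $M^{jb+1}=M^{j(2s+1)}\approx\ell^j$. ∎

### Proof of Lemma 2

By invariance we may take all translations equal to zero. For $\xi\ge1$, the variable $\bar W_\xi=W_\xi/a^{|\xi|}$ is a product of $\xi$ independent factors $1+d$, with $Ed=0$ and $\|d\|_{(q)}^2\lesssim\xi/\ell$. Each factor satisfies $E|1+d|^q\le1+C\xi/\ell$. The partial products form a martingale, so Burkholder's inequality gives
$$\|\bar W_\xi\|_{(q)}\le e^{C\xi^2/\ell},\qquad\|\bar W_\xi-1\|_{(q)}\lesssim|\xi|\ell^{-1/2}e^{C\xi^2/\ell}.$$

The variable $\int\zeta_iH$ is the average over one family of independent centred copies of
$$\sum_\xi h_\xi\bar W_\xi(Z_\xi-a_\xi(f))+\sum_\xi h_\xi a_\xi(f)(\bar W_\xi-1),$$
where $|h_\xi|\lesssim|a_\xi(H)|$ and $|\xi|\le2m$.

Given the second half of the group, the first sum is the centred empirical mean of a trigonometric polynomial of degree at most $\ell$. The $L^q$-norm of this polynomial is at most $C\ell^{1/2-1/q}$ times its $L^2$-norm. By Rosenthal's inequality, the conditional $L^q$-norm of the sum is therefore
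$$O\Big(\ell^{-1/2}\Big(\sum_\xi|h_\xi\bar W_\xi|^2\Big)^{1/2}\Big).$$
For the second sum we use the inequalities of Minkowski and Cauchy–Schwarz, together with $\sum\xi^2|a_\xi(f)|^2\lesssim1$, which holds because $s>1$.

Both sums thus have squared $L^q$-norm $O(\ell^{-1}\sum_\xi|h_\xi|^2e^{C_q\xi^2/\ell})$. By Rosenthal's inequality again, averaging over $\lfloor N/4\rfloor$ groups multiplies this bound by $O(1/N)$. ∎
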